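# Minimax Estimation of Broad Sense Heritability via Corrected Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broad-sense heritability is the share of the variance of a trait that is explained by the genotype, additively or not. Bley, Lei, Zhou and Shen estimate it by kernel ridge regression and bound the fitted variance components under spectral conditions, but their bounds do not imply consistency. We correct the kernel ridge fit and prove a finite-sample bound for every bounded kernel and every genotype distribution, with only four moments required of the trait. If the genetic function has kernel norm at most $R$, where $R^2\ge n^{1/2+\kappa}$ for a fixed $\kappa>0$, the error is $O(R^2/(n\log n))$. A matching lower bound holds even for errors independent of the genotype. In particular, heritability can be estimated consistently, uniformly over kernels and populations, exactly when $R^2=o(n\log n)$.

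## 1 Introduction

Heritability is the fraction of the variance of a trait that can be attributed to genotype. Its narrow-sense version counts additive effects only, while its broad-sense version also counts dominance and epistasis. Let $Z$ be a vector of single nucleotide polymorphisms (SNPs) and $Y$ a trait, and write $g(Z)=\mathbb E[Y\mid Z]$ and $\epsilon=Y-g(Z)$. The broad-sense heritability is
$$
H^2=\frac{\sigma_g^2}{\sigma_g^2+\sigma_\epsilon^2},\qquad \sigma_g^2=\mathrm{Var}[g(Z)],\qquad \sigma_\epsilon^2=\mathbb E[\epsilon^2].
$$

Most of the high-dimensional theory concerns linear $g$. Dicker (2014), Janson et al. (2017) and Verzelen and Gassiat (2018) handle dense effects with more SNPs than individuals when the design is Gaussian with known covariance. Kong and Valiant (2018) obtained the result closest to ours. They combine U-statistics with polynomial approximation to estimate the explained variance under an unknown covariance, from too few observations to learn $g$. Their design must be a linear image of a vector with independent coordinates and bounded fourth moments. Wang and Lin (2026) use a similar design and prove consistency under a decoupling condition between effects and eigenvalues. The feature vectors of a nonlinear kernel do not in general have this structure.

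For nonlinear $g$, rates for estimating $\sigma_\epsilon^2$ are given by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). These results concern Hölder functions of a fixed number of covariates that have a density. Bley et al. (2024) instead place $g$ in a reproducing kernel Hilbert space (RKHS), which suits SNP data. Their $\hat\sigma_g^2$ is the sample variance of the kernel ridge fit, and their $\hat\sigma_\epsilon^2$ is its mean squared residual. Their main theorem gives asymptotic bounds for both under four conditions: i.i.d. sub-Gaussian errors (C1), bounded $g$ (C2), alignment with the leading eigenvector of the kernel matrix (C3), and a spectral gap (C4). The bounds do not close in on the targets. For example, the upper bound for $\hat\sigma_\epsilon^2$ is $\mathbb E[Y^2]$.

This paper replaces that theorem by finite-sample bounds centered at the true values, for a corrected estimator. Conditions (C3) and (C4) are removed, (C1) and (C2) are weakened to a fourth moment, and $g$ need not belong to the RKHS. On an RKHS ball of radius $R$ with $R^2\ge n^{1/2+\kappa}$, the error is of order $\min\{1,R^2/(n\log n)\}$, and no estimator does better in the worst case. The correction is needed, because the uncorrected components have worst-case error at least $R/(R+\sqrt n)$.

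Several ingredients are borrowed. Multiplying the residuals of two independent fits is the double cross-fitting of Newey and Robins (2018); see also McClean et al. (2024). The linear part of our iteration is the method of Chambolle and Pock (2011), analyzed in the metric of He and Yuan (2012). Gains of a factor $\log n$ are familiar from the unseen species problem (Orlitsky et al., 2016; Wu and Yang, 2019), which supplies the first step of our lower bound. Two devices appear to be new. One is a cubic damping that removes all design assumptions. The other is a branching population in which even close relatives do not reveal the error variance.

Section 2 presents the estimator and the results, Section 3 discusses them, and Appendix A contains the proofs.

*Notations*: $P$ is the law of $(Z,Y)$. The norms of $L^2(P)$ and $L^4(P)$ are $\|\cdot\|$ and $\|\cdot\|_4$, and that of the RKHS is $\|\cdot\|_{\mathcal H}$. For operators, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive constants, absolute unless stated otherwise. The sample size $n$ is assumed large enough, independently of $K$, $P$ and $R$.

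## 2 Methodology

We observe $n$ independent copies of $(Z,Y)$, where
$$
Y=g(Z)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0 .
$$
Let $K$ be a measurable kernel with separable RKHS $\mathcal H$. Fix $M\ge2$ and assume the following.

- **(A1) (Bounded Kernel)** $K(z,z)\le1$ for all $z$.
- **(A2) (Moments)** $\mathbb E[Y^4]\le M^4$ and $\mathrm{Var}[Y]\ge1$.

The linear, polynomial and Gaussian kernels of Bley et al. (2024) satisfy (A1) after multiplication by an absolute constant. The kernel, the number of SNPs and $P$ may all change with $n$, and the error variance may depend on $Z$.

Choose an integer $1\le k\le\log n$ and set
$$
N=\lfloor n/5\rfloor,\qquad m=\lfloor N/k\rfloor,\qquad \lambda=\frac{18\log N}{N},\qquad \gamma_j=n^{-1/2}\Lambda^{-j}.
$$
Here $\Lambda\ge256$ is an absolute constant fixed in Appendix A.3. One *run* uses a pilot sample $B_0$ of size $N$ and further disjoint batches $B_1,\dots,B_{k-1}$ of size $m$. Let $\mathbf K$ and $\mathbf Y$ be the kernel matrix and responses of the pilot, and let $\mathbf k(z)=(K(Z_i,z))_{i\in B_0}$. Define the kernel ridge fit and a residual kernel by
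$$
\hat g(z)=\mathbf k(z)^T(\mathbf K+N\lambda \mathbf I)^{-1}\mathbf Y,\qquad
\tilde K(z,z')=\frac{K(z,z')-\mathbf k(z)^T(\mathbf K+N\lambda \mathbf I)^{-1}\mathbf k(z')}{4\lambda}.
$$
Starting from $F_0=0$ and $f_0=\hat g$, compute for $j=1,2,\dots$
$$
\begin{aligned}
F_j+\gamma_jF_j^3&=F_{j-1}+f_{j-1},\\
r_j(z,y)&=jy-F_j(z)+\sum_{l=1}^j\big(ly-F_l(z)\big),\\
f_j&=\hat g+\frac1m\sum_{i\in B_j}r_j(Z_i,Y_i)\,\tilde K(Z_i,\cdot).
\end{aligned}\tag{1}
$$
The first equation is solved pointwise and has a unique real root. The run stops at $F_k$ and returns $\tilde g=F_k/k$. Thus $\tilde g$ is a damped average of fits, each corrected by the accumulated residuals of the earlier ones.

Make two runs on disjoint data, giving $\tilde g^{(1)}$ and $\tilde g^{(2)}$. On a set $B$ of $N$ unused observations, compute
$$
\bar\sigma^2=\frac1N\sum_{i\in B}\big(Y_i-\tilde g^{(1)}(Z_i)\big)\big(Y_i-\tilde g^{(2)}(Z_i)\big).
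$$
Let $s_Y^2$ be the sample variance of all the responses. Let $\tilde\sigma_\epsilon^2$ be the point of $[0,s_Y^2]$ nearest to $\bar\sigma^2$, and set, with $0/0=0$,
$$
\tilde\sigma_g^2=s_Y^2-\tilde\sigma_\epsilon^2,\qquad \tilde H^2=\tilde\sigma_g^2/s_Y^2 .
$$

To study these estimators, we split the error of one run into a signal part and a noise part. Let $T=\mathbb E[K(Z,\cdot)\otimes K(Z,\cdot)]$, and let $\hat T$ be its empirical version on $B_0$. Put
$$
x(z)=\tfrac12(\hat T+\lambda)^{-1/2}K(z,\cdot),\qquad x_i=x(Z_i).
$$
Define $S:\mathcal H\to L^2(P_Z)$ by $(Sv)(z)=\langle v,x(z)\rangle_{\mathcal H}$, and let $\Sigma=S^*S$. The Woodbury identity gives
$$
\tilde K(z,z')=\langle x(z),x(z')\rangle_{\mathcal H},\qquad \hat g=S\Big(\frac4N\sum_{i\in B_0}Y_ix_i\Big).
$$

Lemma 3.6 of Rudi et al. (2013) states the following under (A1). If $\frac9N\log\frac N\delta\le\lambda\le\|T\|_{op}$, then $T+\lambda\preceq2(\hat T+\lambda)$ with probability at least $1-\delta$. The event $\mathcal E=\{T\preceq2(\hat T+\lambda)\}$ is certain when $\lambda>\|T\|_{op}$, so in all cases $\mathbb P(\mathcal E)\ge1-1/N$. On $\mathcal E$,
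$$
\|x(z)\|_{\mathcal H}^2\le\frac1{4\lambda}\le m,\qquad \frac1N\sum_{i\in B_0}x_i\otimes x_i\preceq\frac14I,\qquad \Sigma\preceq\frac12I.\tag{2}
$$
We write $\mathbb E_0$ for expectation given the pilot genotypes. Propositions 1–3 hold on $\mathcal E$, under (A1) and (A2).

Fix any $g_0\in\mathcal H$ and let $\rho=g-g_0$. Then $\hat g=g-\rho+S\theta+S\omega_0$, where
$$
\theta=-2\lambda(\hat T+\lambda)^{-1/2}g_0+\frac4N\sum_{i\in B_0}\rho(Z_i)x_i,\qquad \omega_0=\frac4N\sum_{i\in B_0}\epsilon_ix_i .
$$
The sampling error of batch $j\ge1$ is
$$
\omega_j=\frac1m\sum_{i\in B_j}r_j(Z_i,Y_i)x_i-\int r_j\,x\,dP .
$$
For a sequence $w_j$ with $w_0=0$, write $\bar w_j=w_j+\sum_{l\le j}w_l$. With $D_j=F_j-jg$ we have $\int r_jx\,dP=-S^*\bar D_j$. Hence (1) gives $F_j=jg+u_j+\xi_j$, where $u_0=\xi_0=0$ and
$$
\xi_j=\xi_{j-1}-SS^*\bar\xi_{j-1}+S\omega_0+\mathbf 1_{\{j\ge2\}}S\omega_{j-1},\tag{3}
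$$
$$
u_j=u_{j-1}-SS^*\bar u_{j-1}+S\theta-\rho-\gamma_jF_j^3.\tag{4}
$$

The noise $\xi_j$ need not be small. However, it is spread over many directions, so the noises of independent runs are nearly orthogonal. Let $\mathcal C=\mathbb E_0[\xi_k\otimes\xi_k]$, an operator on $L^2(P_Z)$, and put
$$
b_0=\frac1N\sum_{i\in B_0}\mathbb E[\epsilon_i^4\mid Z_i],\qquad b_l=\mathbb E_0\|r_l\|_4^4\quad(l\ge1).
$$

**Proposition 1.** *For $1\le j\le k$,*
$$
\mathbb E_0\|\xi_j\|_4^4\le C\sum_{l=0}^{j-1}128^{\,j-l}b_l,\qquad \|\mathcal C\|_F\le C\sum_{l=0}^{k-1}4^{k-l}\sqrt{b_l/m}.
$$

The signal $u_j$ obeys an energy inequality. Because of the cubic term in (1), the same inequality controls the fourth moments of the iterates.

**Proposition 2.** *For every realization of the data,*
$$
\|u_k\|^2+\sum_{j=1}^k\gamma_j\|F_j\|_4^4\le C\Big(\|\theta\|_{\mathcal H}^2+k^2\|\rho\|^2+\sum_{j=1}^k\gamma_j\|jg+\xi_j\|_4^4\Big).
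$$

Each proposition bounds a quantity that the other needs. They can be combined because $\gamma_j$ decreases faster than the noise grows.

**Proposition 3.** *Let $\Phi=\|\theta\|_{\mathcal H}^2+k^2\|\rho\|^2+n^{-1/2}(M^4+b_0)$. If the absolute constant $\Lambda$ is large enough, then*
$$
\mathbb E_0\|u_k\|^2\le C\Phi,\qquad \mathbb E_0\|\xi_k\|_4^4+m\|\mathcal C\|_F^2\le C\Lambda^k\sqrt n\,\Phi .
$$

The main result is stated in terms of the approximation error
$$
\mathcal A(t)=\inf_{f\in\mathcal H}\big\{\|g-f\|^2+t\|f\|_{\mathcal H}^2\big\},
$$
which is at most $tR^2$ when $\|g\|_{\mathcal H}\le R$.

**Theorem 4.** *Under (A1) and (A2), for every $1\le k\le\log n$,*
$$
\mathbb E|\tilde\sigma_g^2-\sigma_g^2|+\mathbb E|\tilde\sigma_\epsilon^2-\sigma_\epsilon^2|+\mathbb E|\tilde H^2-H^2|
\le C_M\left[\mathcal A\Big(\frac{\log n}{nk^2}\Big)+\frac{(2\Lambda)^k}{\sqrt n}\right].
$$
*In particular, for $\kappa\in(0,1/2)$ and $k=\max\{1,\lfloor\kappa\log n/(2\log(2\Lambda))\rfloor\}$, the left side is at most*
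$$
C_{M,\kappa}\left[\mathcal A\Big(\frac1{n\log n}\Big)+n^{-(1-\kappa)/2}\right].
$$

The estimator uses neither $R$ nor $M$. To state its optimality, let $\mathcal P(K,R)$ consist of the laws that satisfy (A2) and have $\|g\|_{\mathcal H}\le R$. Let $\mathcal P_{\rm ind}(K,R)$ be the subclass in which $\epsilon$ is independent of $Z$. Put
$$
\psi_n(R)=\min\Big\{1,\ \frac1{\sqrt n}+\frac{R^2}{n\log n}\Big\}.
$$

**Theorem 5.** *For each large $n$ there is a weighted linear kernel $K_n$ on finitely many binary variants, satisfying (A1), such that for all $R\ge1$,*
$$
\inf_{\hat H^2}\ \sup_{P\in\mathcal P_{\rm ind}(K_n,R)}\mathbb E|\hat H^2-H^2|\ge c_M\,\psi_n(R).
$$
*The infimum is over all estimators, and the same bound holds for $\sigma_g^2$ and for $\sigma_\epsilon^2$. If $R^2\le n/\log n$, the bounds remain true when $\|g\|_\infty\le1$ and $\epsilon$ has sub-Gaussian norm at most an absolute constant.*

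The last sentence covers conditions (C1) and (C2) of Bley et al. (2024). Combining Theorem 5 with Theorem 4, using $k=1$ for small $R$, gives the minimax rate.

**Corollary 6.** *Fix $\kappa\in(0,1/2)$. If $1\le R^2\le\sqrt n/\log n$ or $R^2\ge n^{1/2+\kappa}$, then*
$$
\sup_{K\text{ satisfying (A1)}}\ \inf_{\hat H^2}\ \sup_{P\in\mathcal P(K,R)}\mathbb E|\hat H^2-H^2|\asymp\psi_n(R),
$$
*with constants depending only on $M$ and $\kappa$. For any sequence $R=R_n\ge1$, the left side tends to zero if and only if $R^2=o(n\log n)$. Both statements also hold for $\mathcal P_{\rm ind}$.*

Heritability is therefore estimable in a range where $g$ is not. Indeed, let $K(z,z')=\mathbf 1_{\{z=z'\}}$ on $2n$ equally likely genotypes, and let $g$ take independent random signs. Then $R^2=2n$, and the sample says nothing about half of the values of $g$.

The uncorrected components are much less accurate.

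**Proposition 7.** *For every $R\ge1$ there is a kernel satisfying (A1) such that, for every nonrandom penalty $\lambda_n>0$, the estimators of Bley et al. (2024) obey*
$$
\sup_{P\in\mathcal P_{\rm ind}(K,R)}\big\{\mathbb E|\hat\sigma_g^2-\sigma_g^2|+\mathbb E|\hat\sigma_\epsilon^2-\sigma_\epsilon^2|\big\}\ge\frac R{R+\sqrt n}.
$$

## 3 Discussion

The guarantee in Theorem 4 depends on the kernel and the population only through $M$ and $\mathcal A$. The additive model is an instructive special case. Let $Z\in\{0,1,2\}^p$, $g(z)=\beta_0+\beta^Tz$ and $K(z,z')=\frac12+z^Tz'/(8p)$. Since $|\beta_0|\le M+2\sqrt p\,\|\beta\|_2$, we have $\|g\|_{\mathcal H}^2\le C(M^2+p\|\beta\|_2^2)$. The error is then
$$
O\Big(\frac{p\|\beta\|_2^2}{n\log n}+n^{-(1-\kappa)/2}\Big)
$$
for arbitrary allele frequencies, linkage disequilibrium and population structure. For designs built from independent coordinates, the bound of Kong and Valiant (2018) can be smaller. This agrees with Theorem 5, which concerns the worst case.

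Two questions remain open here. For $R^2$ between $\sqrt n/\log n$ and $n^{1/2+o(1)}$, our upper and lower bounds differ by a factor of order at most $\log^2n$. For $R^2>n/\log n$, the lower bound is proved for independent errors under (A2), but not under (C1) and (C2) with fixed constants. The constant $\Lambda$ has not been optimized and no numerical study is reported, so practical performance remains to be assessed.

## Appendix A Proofs

We use twice the following consequence of Jensen's inequality, valid for $y_t\ge0$:
$$
\Big(\sum_{t\ge1}y_t\Big)^4\le\sum_{t\ge1}8^ty_t^4.\tag{5}
$$

### A.1 Proof of Proposition 1

Define $A_1=I$ and $A_{t+1}=(I-\Sigma)A_t-\Sigma\sum_{s\le t}A_s$. By (2) and induction, $\|A_t\|_{op}\le2^{t-1}$. Solving (3) gives
$$
\xi_j=\sum_{l=0}^{j-1}SG_{jl}\,\omega_l,\qquad G_{j0}=\sum_{t=1}^jA_t,\qquad G_{jl}=A_{j-l}\quad(l\ge1).
$$
The $G_{jl}$ depend only on the pilot genotypes, and $\|G_{jl}\|_{op}\le2^{j-l}$. Since $r_l$ is determined by $B_0,\dots,B_{l-1}$, the $\omega_l$ are martingale differences under $\mathbb E_0$.

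Fix $l$ and condition on the past, which for $l=0$ consists of the pilot genotypes. Then $\omega_l$ is an average of at least $m$ independent, centered terms $h(Z_i,Y_i)x_i-\mathbb E[h(Z_i,Y_i)x_i]$. Here $h=r_l$ if $l\ge1$, and $h=4\epsilon$ if $l=0$. Let $\bar P$ be the average of the conditional laws of these observations. In both cases $\bar P[x\otimes x]\preceq I$ by (2), and $\mathbb E_0\bar P[h^4]\le256\,b_l$.

Let $\|G\|_{op}\le1$ and $w_z(z')=\langle Gx(z'),x(z)\rangle_{\mathcal H}$. By (2),
$$
|w_z(z')|\le m,\qquad \bar P[w_z^2]\le m,\qquad \int w_z(z')^2\,dP_Z(z)\le m .
$$
Expand the fourth power of the average and use $(\bar P[h^2w_z^2])^2\le\bar P[w_z^2]\,\bar P[h^4w_z^2]$. This bounds the conditional fourth moment of $(SG\omega_l)(z)$ by
$$
\frac{16}{m^3}\bar P[h^4w_z^4]+\frac3{m^2}\big(\bar P[h^2w_z^2]\big)^2\le\frac{19}m\bar P[h^4w_z^2].
$$
Integrating over $z$ gives $\mathbb E_0\|SG\omega_l\|_4^4\le Cb_l$. Minkowski's inequality and (5) yield the first claim.

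The conditional covariance of $\omega_l$ is at most $m^{-1}\bar P[h^2x\otimes x]$. With primes denoting a second variable of integration,
$$
\big\|\bar P[h^2x\otimes x]\big\|_F^2=\iint h^2h'^2\langle x,x'\rangle_{\mathcal H}^2\,d\bar P\,d\bar P\le\iint h^4\langle x,x'\rangle_{\mathcal H}^2\,d\bar P\,d\bar P\le m\bar P[h^4].
$$
Thus $\|\mathbb E_0[\omega_l\otimes\omega_l]\|_F\le C\sqrt{b_l/m}$. By orthogonality of martingale differences,
$$
\mathcal C=\sum_{l<k}SG_{kl}\,\mathbb E_0[\omega_l\otimes\omega_l]\,G_{kl}^*S^*,
$$
and the second claim follows. ∎

### A.2 Proof of Proposition 2

Let $A=I-SS^*$, so that $A\succeq I/2$ by (2). Let $v_j=\theta-S^*\sum_{l\le j}u_l$. Then (4) becomes
$$
A(u_j-u_{j-1})=Sv_j-\rho-\gamma_jF_j^3,\qquad v_j-v_{j-1}=-S^*u_j .
$$
Take the inner product of the first equation with $u_j$ and of the second with $v_j$, and add. The terms $\langle Sv_j,u_j\rangle$ cancel. Since $2\langle a-b,a\rangle\ge\langle a,a\rangle-\langle b,b\rangle$ for any inner product, the energy $E_j=\langle Au_j,u_j\rangle+\|v_j\|_{\mathcal H}^2$ satisfies
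$$
E_j\le E_{j-1}-2\langle\rho,u_j\rangle-2\gamma_j\langle F_j^3,u_j\rangle .
$$
For real $a,b$ we have $a^3(a-b)\ge(a^4-b^4)/4$. Apply this pointwise to $u_j=F_j-(jg+\xi_j)$ and sum over $j\le J$. With $u^*=\max_{j\le k}\|u_j\|$, this gives, for every $J\le k$,
$$
\frac12\|u_J\|^2+\frac12\sum_{j\le J}\gamma_j\|F_j\|_4^4\le\|\theta\|_{\mathcal H}^2+\frac12\sum_{j\le k}\gamma_j\|jg+\xi_j\|_4^4+2k\|\rho\|u^* .
$$
Add the inequalities for $J=k$ and for an index attaining $u^*$. The result follows from $4k\|\rho\|u^*\le\frac14(u^*)^2+16k^2\|\rho\|^2$. ∎

### A.3 Proof of Proposition 3

Let $\phi_j=\mathbb E_0\|F_j\|_4^4$. Since $|F_j|\le|F_{j-1}|+|f_{j-1}|$ and $\tilde K$ is bounded, $\sup|F_j|$ is at most a nonrandom multiple of $\sum_i|Y_i|$. Hence $\phi_j<\infty$.

By (1), $b_l^{1/4}\le2l^2M+2\sum_{s\le l}\phi_s^{1/4}$ for $l\ge1$. So (5) gives
$$
b_l\le C\Big(l^8M^4+\sum_{s=1}^l8^{l-s}\phi_s\Big).\tag{6}
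$$
Insert this in Proposition 1 and use $\|g\|_4\le M$ to get
$$
\mathbb E_0\|jg+\xi_j\|_4^4\le C\Big(128^j(M^4+b_0)+\sum_{s=1}^{j-1}128^{\,j-s}\phi_s\Big).
$$
Multiply by $\gamma_j=\gamma_s\Lambda^{-(j-s)}$ and sum over $j$. For $\Lambda\ge256$, Proposition 2 then yields
$$
\mathbb E_0\|u_k\|^2+\sum_{j\le k}\gamma_j\phi_j\le C'\Phi+\frac{C'}\Lambda\sum_{s\le k}\gamma_s\phi_s,
$$
where $C'$ does not depend on $\Lambda$. Take $\Lambda=\max\{256,2C'\}$ and absorb the last term. This proves the bound on $u_k$, and it also gives $\sum_j\gamma_j\phi_j\le C\Phi$.

By (6) and the definition of $\Phi$, it follows that $b_l\le C\Lambda^l\sqrt n\,\Phi$ for $0\le l<k$. Proposition 1 now gives the other two bounds. ∎

### A.4 Proof of Theorem 4

Condition on the pilot genotypes of both runs, and suppose that $\mathcal E$ holds for both. The runs remain independent. Let $\Phi$ now be the sum of its values for the two runs, and put
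$$
\delta=\Phi/k^2,\qquad V^2=\Lambda^k\sqrt n\,\Phi\ge M^4.
$$
For run $a\in\{1,2\}$, write $d_a=u_k/k$, $\eta_a=\xi_k/k$ and $e_a=\epsilon-\eta_a$, so that $Y-\tilde g^{(a)}=e_a-d_a$. Proposition 3 gives
$$
\mathbb E_0\|d_a\|^2\le C\delta,\qquad \mathbb E_0\|e_a\|_4^4\le CV^2,\qquad \|\mathbb E_0[\eta_a\otimes\eta_a]\|_F\le CV/\sqrt m .
$$
With $P_N$ the empirical measure of $B$,
$$
\bar\sigma^2=P_N[e_1e_2]-P_N[d_1e_2]-P_N[d_2e_1]+P_N[d_1d_2].
$$

For the first term, $P[e_1e_2]=\sigma_\epsilon^2+\langle\eta_1,\eta_2\rangle$. By independence, $\mathbb E_0\langle\eta_1,\eta_2\rangle^2$ is the Hilbert–Schmidt inner product of the two covariance operators, so it is at most $CV^2/m$. Moreover,
$$
\mathbb E_0|(P_N-P)[e_1e_2]|\le N^{-1/2}\,\mathbb E_0\big[\|e_1\|_4\|e_2\|_4\big]\le CV/\sqrt m .
$$

For the second term, $P[d_1e_2]=-\langle d_1,\eta_2\rangle$. By independence, its second moment is at most $C\delta V/\sqrt m$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ for independent centered $X_i$ and $1\le r\le2$. With $r=4/3$ and Hölder's inequality, it gives
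$$
\mathbb E_0|(P_N-P)[d_1e_2]|\le CN^{-1/4}\,\mathbb E_0\big[\|d_1\|\,\|e_2\|_4\big]\le C\big(\delta V/\sqrt m\big)^{1/2}.
$$
The third term is symmetric to the second, and $\mathbb E_0|P_N[d_1d_2]|\le C\delta$.

Since $V^2/m\le C\delta\,k^3\Lambda^k/\sqrt n$, we conclude that
$$
\mathbb E_0|\bar\sigma^2-\sigma_\epsilon^2|\le C\big(\delta+V/\sqrt m\big)\le C\big(\delta+(2\Lambda)^k/\sqrt n\big).
$$
The middle bound in (2) holds without $\mathcal E$, and it gives $\mathbb E\|\theta\|_{\mathcal H}^2\le8(\lambda\|g_0\|_{\mathcal H}^2+\|\rho\|^2)$. Also $\mathbb E b_0\le16M^4$. Hence
$$
\mathbb E\delta\le C\Big(\|g-g_0\|^2+\frac{\log n}{nk^2}\|g_0\|_{\mathcal H}^2+\frac{M^4}{\sqrt n}\Big).
$$

Let $W=|s_Y^2-\mathrm{Var}[Y]|$, so that $\mathbb EW\le CM^2/\sqrt n$. The definitions give
$$
\begin{aligned}
|\tilde\sigma_\epsilon^2-\sigma_\epsilon^2|&\le\min\{|\bar\sigma^2-\sigma_\epsilon^2|,M^2\}+W,\\
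|\tilde\sigma_g^2-\sigma_g^2|&\le|\tilde\sigma_\epsilon^2-\sigma_\epsilon^2|+W,\\
\mathrm{Var}[Y]\,|\tilde H^2-H^2|&\le|\tilde\sigma_g^2-\sigma_g^2|+W.
\end{aligned}
$$
The probability that $\mathcal E$ fails for some run is at most $2/N$. Take expectations and then the infimum over $g_0$ to obtain the first assertion. The second follows from $\mathcal A(Ct)\le C\mathcal A(t)$ for $C\ge1$. ∎

### A.5 Proof of Theorem 5

We construct two random populations whose error variances differ but whose samples have almost the same law. Put
$$
\ell=\log n,\qquad D=\lceil12\ell\rceil,\qquad s^2=c_0\min\{1,R^2/(n\ell)\},
$$
where $c_0$ is a small absolute constant. Genotypes are words $z\in\{1,\dots,q\}^D$, with $q$ large depending only on $n$. Each nonempty word $w$ of length $|w|\le D$ defines a binary variant $\chi_w(z)$, the indicator that $w$ is a prefix of $z$. Let
$$
K_n(z,z')=\sum_w\frac{\chi_w(z)\chi_w(z')}{|w|(|w|+1)} .
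$$
Then $\frac12\le K_n(z,z)\le1$, and $\|\sum_w\beta_w\chi_w\|_{\mathcal H}^2\le\sum_w|w|(|w|+1)\beta_w^2$.

**Step 1: moment matching.** For a measure $\nu$ on $(0,\infty)$, write $\nu_d=\int e^{-\tau}\tau^d/d!\,d\nu(\tau)$. We claim that some finitely supported signed measure $\nu$ on $[1/\ell,\ell]$ satisfies
$$
\int\tau\,d|\nu|\le C_1,\qquad \sum_{d\ge1}|\nu_d-\mathbf 1_{\{d=1\}}|\le n^{-2},\tag{7}
$$
where $C_1\ge1$ is absolute.

Take the $D+1$ extremal points of the degree-$D$ Chebyshev polynomial $T_D$, transplanted to $[1/\ell,\ell]$. Lagrange interpolation gives a signed measure $\nu'$ on these points with $\int p\,d\nu'=p(0)$ for all polynomials $p$ of degree at most $D$. Its weights alternate in sign, so its total variation is
$$
|T_D(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^D\le C_1.
$$
Put $d\nu=d\nu'/\tau$. Expanding the exponential bounds the sum in (7) by
$$
\sum_{i,j\ge0}\frac{|\int\tau^{i+j}\,d(\nu'-\delta_0)|}{i!\,j!}\le C_1\sum_{t>D}\frac{(2\ell)^t}{t!}\le C_1\sum_{t>D}\Big(\frac e6\Big)^t\le n^{-2}.
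$$
This proves the claim.

Let $c_1=1/(8C_1)$ and $\pi=c_1|\nu|+b\,\delta_{1/\ell}$, where $b>0$ is chosen so that $\int(1-e^{-\tau})\,d\pi=1$. For large $n$ we have $b/\ell\le9/8$. Hence
$$
\int\tau\,d\pi\le\frac54,\qquad \int d\pi\le\frac{5\ell}4,\qquad \pi_1\ge\frac{c_1}2.\tag{8}
$$

**Step 2: the populations.** Let $Q$ be uniform on $\{-s,s\}$, and let $U$ be uniform on $\{\frac13,\frac23\}$. Set
$$
\bar Q=\tfrac12(Q+\delta_0),\qquad \Delta=Q-\delta_0,\qquad U'=2\delta_{1/3}-\delta_{2/3},\qquad a=c_1/32 .
$$
Under hypothesis $h\in\{0,1\}$, grow a tree in which each node has a rate $\tau$, a type $\alpha$ and an effect $\beta$. The root has $(\tau,\alpha,\beta)=(6n,\frac23,0)$. The children of a node with rate $\tau$ and type $\alpha$ form a Poisson process of triples with intensity
$$
\tau\big[\alpha\,\pi\otimes U\otimes\bar Q+h\,a(1-\alpha)\,\nu\otimes U'\otimes\Delta\big].
$$
This measure is nonnegative because $|U'|\le4U$, $|\Delta|=2\bar Q$ and $\pi\ge c_1|\nu|$. Since $\Delta$ has total mass zero, the law of the tree without its effects depends on neither $h$ nor $s$.

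By (8), the expected total rate at depth $t$ is at most $6n(5/6)^t$. The expected number of nodes at depth $t+1$ is at most $6n\ell(5/6)^t$. So the tree is almost surely finite. For large $q$, with probability $1-o(1)$ it has depth less than $D$ and fewer than $q$ nodes.

On that event, give the root the empty word. Extend the word $w_v$ of each node $v$ to its children by distinct, uniformly random letters. Spread the mass $(1-\alpha_v)\tau_v$ uniformly over the genotypes that begin with $w_v$ but not with the word of a child of $v$. Let $\mu$ be the sum of these measures over all nodes. Its total mass $|\mu|$ is at least $2n$. Define
$$
P_Z=\mu/|\mu|,\qquad g=\sum_{v\ne\text{root}}\beta_v\chi_{w_v}.
$$

The error is independent of $Z$. Under $h=1$ its law is $\mathsf N_1=\mathcal N(0,1)$. Under $h=0$, add to a standard normal the independent variable $\sum_{i=1}^{\min(G,D)}X_i$. Here the $X_i\sim Q$ and $G$ are independent, and $\mathbb P(G\ge i)=(a/(1+a))^i$ for $i\ge0$. The two error variances differ by at least $as^2/2$.

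Let $\Pi_h$ be the resulting prior on $P$, conditioned on the event above. The bounds on rates and node counts give
$$
\mathbb E_{\Pi_h}\|g\|_{\mathcal H}^2\le Cs^2n\ell,\qquad \mathbb E_{\Pi_h}\|g\|_4^4\le Cs^4.
$$
Also $\|\epsilon\|_4\le3^{1/4}+Cs$ and $\sigma_\epsilon^2\ge1$. For small $c_0$, Markov's inequality therefore gives $\Pi_h(\mathcal P_{\rm ind}(K_n,R))\ge0.9$. If $R^2\le n/\ell$, then $sD\le1$. In that case $\|g\|_\infty\le1$, and the error is a standard normal plus a variable bounded by one.

**Step 3: the sampled tree.** Work with the unconditioned tree. Attach to each node a Poisson number of *individuals* with mean $(1-\alpha)\tau$, and regard them as further children. The response of an individual is its error plus the effects of its ancestors. The *pattern* records the responses and, for each pair of individuals, the number of their common ancestors other than the root. We show in Steps 3 and 4 that the two pattern laws are at total variation distance $o(1)$.

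The expected sum of all rates is at most $36n$. Hence replacing $\min(G,D)$ by $G$ costs at most $36n2^{-D}=o(1)$ in total variation. After this replacement, the error law $\mathsf N_0$ under $h=0$ satisfies $(1+a)\mathsf N_0=\mathsf N_1+aQ*\mathsf N_0$. Equivalently,
$$
\mathsf N_1+a\,\Delta*\mathsf N_0=\mathsf N_0.\tag{9}
$$

Delete every non-root node that has no individual below it. The number of remaining children of a node is Poisson with mean $\tau y_\alpha$, where
$$
y_\alpha=1-\alpha+\alpha\iint\big(1-e^{-\tau'y_{\alpha'}}\big)\,d\pi(\tau')\,dU(\alpha').
$$
By (8), the right side is a contraction of $[0,\infty)^2$ in the maximum norm. It fixes $y\equiv1$, so $y\equiv1$.

Given their number, the remaining subtrees of a node are i.i.d., with a law that depends on its type but not on its rate. We may therefore forget the rates. The root has a Poisson number of children with mean $6n$. Independently, each child of a node of type $\alpha$ is an individual with probability $1-\alpha$. It is a node with $d\ge1$ children, type $\alpha'$ and effect $\beta$ with probability
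$$
\alpha\,\pi_d\,U(\alpha')\bar Q(\beta)+h\,a(1-\alpha)\,\nu_d\,U'(\alpha')\Delta(\beta).\tag{10}
$$

Define the *ideal model* by taking $h=1$ and replacing $\nu_d$ with $\mathbf 1_{\{d=1\}}$ in (10). These numbers are still probabilities, because $\pi_1\ge c_1/2$. By (7), the law of each child changes by at most $n^{-2}$ in total variation. The expected total number of children is at most $36n$. Coupling them one at a time shows that the ideal model is within $36/n$ of the model $h=1$.

**Step 4: the ideal model has the same pattern law as $h=0$.** Define the *trace* of a child recursively. The trace of an individual is its error. A node with effect $\beta$, whose children have traces $t_1,\dots,t_d$, has trace
$$
\Psi(\beta;t_1,\dots,t_d)=\begin{cases}\beta+t_1,& d=1\text{ and }t_1\text{ is a number},\\ \text{the list }(\beta;t_1,\dots,t_d),&\text{otherwise.}\end{cases}
$$
This operation erases only nodes that lie above a single individual. So the traces of the children of the root determine the pattern.

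Let $\mathsf T_\alpha$ be the law of the trace of a child of a node of type $\alpha$. With $\Psi_\#$ denoting the image measure, set
$$
\mathcal F(\mathsf T)=\sum_{d\ge1}\pi_d\int\Psi_\#\big(\bar Q\otimes\mathsf T_{\alpha'}^{\otimes d}\big)\,dU(\alpha').
$$
By (10), the trace laws under $h=0$ and in the ideal model satisfy, respectively,
$$
\mathsf T_\alpha=(1-\alpha)\mathsf N_0+\alpha\mathcal F(\mathsf T),\tag{11}
$$
$$
\mathsf T_\alpha=(1-\alpha)\Big[\mathsf N_1+a\,\Psi_\#\big(\Delta\otimes(2\mathsf T_{1/3}-\mathsf T_{2/3})\big)\Big]+\alpha\mathcal F(\mathsf T).\tag{12}
$$
A solution of (11) has $2\mathsf T_{1/3}-\mathsf T_{2/3}=\mathsf N_0$, which is carried by numbers. The bracket in (12) is then $\mathsf N_1+a\Delta*\mathsf N_0$, and this equals $\mathsf N_0$ by (9). So the trace laws under $h=0$ also solve (12).

Equation (12) has only one solution in probability measures. Indeed, iterating it $t$ times from any solution amounts to growing the ideal tree to depth $t$ and drawing the traces at that depth from the solution. The result agrees with the true trace unless the tree reaches depth $t$. That probability tends to zero, since the shape of the ideal tree has the same law as under $h=0$. Hence the trace laws agree, and so do the pattern laws.

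**Step 5: conclusion.** On the event of Step 2, give each individual a uniform genotype from the set belonging to its node. This produces a Poisson sample with genotype intensity $\mu$. The length of the common prefix of two individuals equals their number of common non-root ancestors, unless they are attached to the same node and share the next letter. For large $q$, the probability that this happens for some pair is $o(1)$.

Under either prior, the law of the sample is invariant under automorphisms of the $q$-ary tree of words. Two lists of genotypes with the same common prefix lengths differ by such an automorphism. Therefore, given the responses and the common prefix lengths, the law of the sample does not depend on $h$. The two Poisson samples are thus at total variation distance $o(1)$.

Since $|\mu|\ge2n$, each sample has at least $n$ points with probability $1-o(1)$. Choosing $n$ of them at random shows that the mixtures $\int P^{\otimes n}d\Pi_h(P)$ are also at distance $o(1)$. So under one of the mixtures, any estimator of $\sigma_\epsilon^2$ errs by at least $as^2/4$ with probability at least $1/2-o(1)$. Each prior gives the class mass at least $0.9$. Hence the minimax risk for $\sigma_\epsilon^2$ is at least $cs^2$.

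An estimator $\hat H^2$, which we may take in $[0,1]$, yields the estimator $(1-\hat H^2)s_Y^2$ of $\sigma_\epsilon^2$. Its risk is at most $M^2\,\mathbb E|\hat H^2-H^2|+CM^2/\sqrt n$. Likewise, an estimator of $\sigma_g^2$ can be subtracted from $s_Y^2$. So all three minimax risks are at least $c_Ms^2-C_M/\sqrt n$.

Finally, let $Z$ be uniform on two words $z,z'$ with different first letters, and let
$$
g=\beta\,\frac{K_n(z,\cdot)-K_n(z',\cdot)}{K_n(z,z)}.
$$
Take Gaussian errors, and compare $(\beta^2,\sigma_\epsilon^2)=(\frac14,1)$ with $(\frac14-n^{-1/2},1+n^{-1/2})$, where $\beta>0$. Both laws lie in $\mathcal P_{\rm ind}(K_n,1)$ and have $\|g\|_\infty\le1$. Their Kullback–Leibler divergence is $O(1/n)$, and each of the three targets differs by at least $c/\sqrt n$. Le Cam's two-point bound gives a risk of at least $c/\sqrt n$. Combining the two lower bounds proves the theorem. ∎

### A.6 Proof of Proposition 7

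On $\{-1,1,2,3,\dots\}$, let $K(z,z')=zz'/R^2$ when $z,z'\in\{-1,1\}$, and $K(z,z')=\mathbf 1_{\{z=z'\}}$ otherwise.

First let $Z$ be uniform on $\{2,\dots,q\}$ and let $Y$ be an independent random sign, so that $\sigma_\epsilon^2=1$. As $q\to\infty$, the kernel matrix is the identity with probability tending to one. Then $\hat\sigma_\epsilon^2=(n\lambda_n/(1+n\lambda_n))^2$, whose error is at least $1/(1+n\lambda_n)$.

Next let $Y=Z$ be a random sign, so that $\|g\|_{\mathcal H}=R$ and $\sigma_g^2=1$. The fitted values are $Y_i/(1+\lambda_nR^2)$. Thus $\mathbb E\hat\sigma_g^2=(1+\lambda_nR^2)^{-2}$, and the expected error is at least $\lambda_nR^2/(1+\lambda_nR^2)$.

The first bound is at least $R/(R+\sqrt n)$ when $\lambda_n\le1/(R\sqrt n)$, and the second is at least $R/(R+\sqrt n)$ otherwise. ∎

## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

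Bley, O., Lei, E., Zhou, A., Shen, X. (2024). Estimating broad sense heritability via kernel ridge regression. arXiv:2411.00346.

Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 120–145.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Dobriban, E., Mukherjee, R., Robins, J. M., Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

He, B., Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 119–149.

Janson, L., Barber, R. F., Candès, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *J. R. Stat. Soc. B* 79, 1037–1065.

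Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

McClean, A., Balakrishnan, S., Kennedy, E. H., Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Orlitsky, A., Suresh, A. T., Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113, 13283–13288.

Rudi, A., Canas, G. D., Rosasco, L. (2013). On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems* 26. Extended version: arXiv:1408.5032.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48. arXiv:1902.10822.

Verzelen, N., Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24. arXiv:1602.08006.

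von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299–303.

Wang, J., Lin, X. (2026). Heritability estimation using genetic similarity representation. arXiv:2609.06392.

Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
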